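# On the hardness of predicting a Phase I method with controlled perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Phase I method of Cartis and Gould relaxes the inequalities of a linear program, computes a central point of the relaxed problem for a fixed barrier parameter, and tightens each violated inequality by a fraction of its slack. On an infeasible problem some relaxations stay away from zero, so the method blames particular constraints. We prove that predicting which constraint is blamed is PSPACE-hard when six constraints are relaxed, and PP-hard when two are. The same holds for approximating the point returned on a strictly feasible problem, and for predicting which constraint is never strictly satisfied when there are implicit equalities.

These results hold for every fixed rational barrier parameter, and for every rule that tightens a constraint by a $C^2$ function of its own slack that is positive and smaller than that slack. The data and the initial relaxations are given in binary, and the central points are computed exactly or to an exponentially small tolerance. For the original rule with exact central points, we also determine within a factor of five the worst-case number of outer iterations needed to approach the limiting relaxation.

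## 1 Introduction

### 1.1 Background and motivation

Consider the linear program

$$\text{minimize } c^Tx \quad\text{subject to } Ax=b,\ x\ge0, \tag{P}$$

where $x\in\mathbb R^n$ and $A$ has full row rank. Its dual constraints are $A^Ty+s=c$, $s\ge0$.

To find a relative interior point of the primal-dual feasible set, Cartis and Gould [6] replace the bounds by $x\ge-\lambda$ and $s\ge-\gamma$. Their Algorithm 2 computes the central point of this relaxation for a fixed barrier parameter $\mu$. It then sets $\lambda^i$ to zero if $x^i>0$, and otherwise reduces $\lambda^i$ by $\zeta(x^i+\lambda^i)$, where $\zeta\in(0,1)$. It treats $\gamma$ likewise, and repeats.

The perturbations $\delta_k=(\lambda_k,\gamma_k)$ decrease to a limit $\delta_*$. The method stops if strictly feasible points exist. In the other cases the analysis in [6] is asymptotic. We say that a constraint is *blamed* if its component of $\delta_*$ is positive. Cartis and Gould observed numerically that the blamed constraint varies with the starting point [6, §6.2.2]. They also suggested that a tighter choice of the perturbations might lead to nonasymptotic criteria [6, §9].

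We study two questions. How long can it take to approach $\delta_*$? Can the outcome be obtained without carrying out the iterations, perhaps after a change of updating rule?

### 1.2 A sharp bound on the number of outer iterations

For Algorithm 2 with exact central points, Theorem 3.1 shows that

$$\zeta^{-1}\big(n\ln(1/\vartheta)+\Gamma/\mu\big)$$

updates multiply $\delta_k-\delta_*$ by at most $\vartheta$, whether or not the problem is feasible. Here $\Gamma$ is a duality gap of the first relaxation. Example 3.2 needs at least one fifth of this number when $n\ge3$, $\vartheta\le\frac12$ and $\Gamma\ge2\mu$.

### 1.3 Hardness of prediction for every smooth rule

The outcome of a slow iteration may still be easy to compute. Our main result is that this is not so here, unless P = PSPACE.

Replace the decrement $\zeta p$, where $p=x^i+\lambda^i$, by any $C^2$ function $\psi(p)$ with $0<\psi(p)<p$. These inequalities say that the constraint is tightened and that the current iterate stays strictly feasible.

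For each such rule and each rational $\mu>0$, Theorem 6.4 turns a quantified Boolean formula into an infeasible program with six perturbed constraints. Exactly one constraint is blamed: the first if the formula is true, and the second if it is false. Changing one right-hand side gives corresponding results for problems with implicit equalities and for strictly feasible problems.

Theorem 5.1 proves PP-hardness, and hence NP-hardness, with only two perturbed constraints. This number is the smallest possible, since a single perturbed constraint is the only candidate for blame.

In both constructions the perturbed constraints advance at almost the same speed, and their mean position acts as a clock. A circuit built into the linear program reads the clock and slightly alters their relative speeds. With two constraints, the difference of their positions counts satisfying assignments. With six, the differences store a permutation of five points, which is enough to simulate polynomial space.

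### 1.4 The scope of the results

The initial perturbations are part of the input, although ours can be generated by the initialization rule (5.16) of [6]. The hard instances contain exponentially large numbers of polynomial bit length. We claim no hardness when $\mu$ is enlarged to match the data, a case in which Theorem 3.1 gives fast convergence. Inexact central points are allowed with relative tolerance at most $2^{-L}$, where $L$ is the input length.

Feasibility and the set of implicit equalities can be determined in polynomial time. What is hard is to reproduce the outcome of this family of methods.

### 1.5 Relation to existing literature

Controlled perturbations are related to shifted barriers [13], and were later used for active-set prediction [7]. The only earlier bound we know on the outer iterations of Algorithm 2 is [6, Corollary 6.5], which assumes strict feasibility. Lower bounds for interior point methods such as [2, 18] count iterations near a central path whose points can themselves be approximated in polynomial time.

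The closest earlier work concerns pivoting. Disser and Skutella [10] proved NP-hardness of predicting the simplex method. Adler, Papadimitriou and Rubinstein [1] proved PSPACE-hardness for a specially designed pivot rule, and Fearnley and Savani [12] did so for Dantzig's rule. Similar results hold for homotopy methods for equilibria [15], online gradient descent [8] and Wolfe's minimum-norm-point method [9].

It is also shown in [1] that the self-dual simplex method, which removes its perturbations along a straight line, has an easily recognized path. That paper asks for hardness proofs covering large classes of pivot rules. Our theorem is of this generic kind, for updating rules rather than pivot rules. We know of no published result of this type for a method whose iterates are central points.

Several of our tools are borrowed:

- Lemma 6.1 is the construction of Barrington [3], in the succinct form of Cai and Furst [5].
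- Evaluating a circuit through geometrically graded costs is a known device; see, for example, [11].
- Repeated folding by absolute values appears in [4].
- Moving a vector by projections onto slowly turning subspaces is classical; see, for example, [16].

The work here is to make the logarithmic barrier of one fixed linear program carry out exponentially many prescribed projections.

### 1.6 Structure and notation

Section 2 states the algorithm and two basic estimates, and Section 3 proves the iteration bound. Section 4 constructs and analyses the linear programs. Sections 5 and 6 contain the two reductions, and Section 7 concludes.

Superscripts denote components and subscripts denote iterations. We write $e$ for the vector of ones, $e_i$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean norm. The *spread* of a vector is its largest component minus its smallest.

## 2 The algorithm and two basic estimates

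For $\delta=(\lambda,\gamma)\ge0$, put $p=x+\lambda$ and $q=s+\gamma$. The *centre* for $\delta$ is the solution of

$$Ax=b,\qquad A^Ty+s=c, \tag{2.1}$$

with $p,q>0$ and $p^iq^i=\mu$ for all $i$. It exists and is unique whenever (2.1) has a solution with $p,q>0$ [6, Lemma 5.1].

A *rule* is a function $\psi\in C^2(0,\infty)$ with $0<\psi(p)<p$.

**Algorithm P.** Let $\delta_1$ be such that its centre exists. Take a tolerance $\varepsilon\in[0,1)$ and damping factors $\alpha_k\in(0,1]$ with $\sum_k\alpha_k=\infty$. For $k=1,2,\dots$:

*Step 1.* Find a solution of (2.1) with $p_k,q_k>0$ and $|p_k^iq_k^i-\mu|\le\varepsilon\mu$ for all $i$.

*Step 2.* Set
$$\lambda_{k+1}^i=\begin{cases}0,&x_k^i>0,\\ \lambda_k^i-\alpha_k\psi(p_k^i),&x_k^i\le0,\end{cases}$$
and define $\gamma_{k+1}$ in the same way from $s_k$ and $q_k$.

*Step 3.* If $x_k>0$ and $s_k>0$, return this point. ⋄

Each iterate is strictly feasible for the next relaxation, so the algorithm is well defined. We say that constraint $i$ is *restored* when $x_k^i>0$; its perturbation then stays zero. After termination we set $\delta_k=0$.

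Algorithm 2 of [6] is the case $\psi(p)=\zeta p$, $\alpha_k=1$, $\varepsilon=0$. Its inexact variant in [6, §7] corresponds to $\varepsilon>0$.

The first lemma is the usual orthogonality relation.

**Lemma 2.1** *Let $(p,q)$ belong to the centre for $\delta$. Let $(\tilde x,\tilde y,\tilde s)$ satisfy (2.1), and put $\tilde p=\tilde x+\lambda$, $\tilde q=\tilde s+\gamma$. Then*

$$\tilde p^Tq+\tilde q^Tp=n\mu+\tilde p^T\tilde q. \tag{2.2}$$

**Proof.** We have $p-\tilde p\in\ker A$ and $q-\tilde q\in\operatorname{range}A^T$. Expand $(p-\tilde p)^T(q-\tilde q)=0$. □

**Lemma 2.2** *Let $p$ belong to the centre for $\delta_k$. If $2\sqrt n\,\varepsilon\le1$, then $|p_k^i/p^i-1|\le4\sqrt n\,\varepsilon$ for all $i$.*

**Proof.** Put $t^i=p_k^i/p^i$ and $p_k^iq_k^i=\mu(1+\varepsilon^i)$. Orthogonality gives

$$\sum_i(t^i-1)^2/t^i=\sum_i\varepsilon^i(t^i-1)/t^i.$$

Let $d^i=|t^i-1|/\sqrt{t^i}$, so that $(t^i)^{\pm1/2}\le1+d^i$. Then $\|d\|^2\le\varepsilon(\sqrt n\|d\|+\|d\|^2)$, whence $\|d\|\le2\sqrt n\,\varepsilon\le1$. Finally, $|t^i-1|\le d^i(1+d^i)\le2d^i$. □

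## 3 A sharp iteration bound

In this section $\psi(p)=\zeta p$, $\alpha_k=1$ and $\varepsilon=0$.

The set of $\delta$ for which (2.1) has a solution with $p,q\ge0$ is a polyhedron, so it contains $\delta_*$. By linear programming duality, (2.1) has a solution with

$$\hat x+\lambda_*\ge0,\qquad \hat s+\gamma_*\ge0,\qquad(\hat x+\lambda_*)^T(\hat s+\gamma_*)=0. \tag{3.1}$$

Fix one, and let $\Gamma=(\hat x+\lambda_1)^T(\hat s+\gamma_1)$. Since $0\le\delta_*\le\delta_1$, basic solutions give $\Gamma\le2^{\operatorname{poly}(L)}$, where $L$ is the bit length of $(A,b,c,\delta_1)$.

**Theorem 3.1** *For $\vartheta\in(0,1)$, the inequality $\delta_k-\delta_*\le\vartheta(\delta_1-\delta_*)$ holds whenever*

$$k-1\ge\zeta^{-1}\big(n\ln(1/\vartheta)+\Gamma/\mu\big). \tag{3.2}$$

**Proof.** Let $t_1=1$ and $t_{k+1}=t_k\big(1-\zeta/(n+t_k\Gamma/\mu)\big)$. We show by induction that $\delta_k-\delta_*\le t_k(\delta_1-\delta_*)$.

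If this holds for $k$, then (3.1) gives $(\hat x+\lambda_k)^T(\hat s+\gamma_k)\le t_k\Gamma$. Apply (2.2) to $(\hat x,\hat s)$. All terms on its left are nonnegative, so

$$(\lambda_k^i-\lambda_*^i)\,\mu/p_k^i\le n\mu+t_k\Gamma.$$

If $x_k^i\le0$, this lower bound on $p_k^i$ gives the claim for $\lambda_{k+1}^i$. Otherwise $\lambda_{k+1}^i=\lambda_*^i=0$. The argument for $\gamma$ is the same.

The quantity $n\ln t_k+t_k\Gamma/\mu$ falls by at least $\zeta$ at each step. Hence $n\ln t_k\le\Gamma/\mu-\zeta(k-1)$, and (3.2) gives $t_k\le\vartheta$. □

**Example 3.2** Let $n\ge3$, $\Gamma\ge2\mu$ and $\vartheta\le\frac12$. Minimize $x^n$ subject to $x^1+\dots+x^{n-1}=0$ and $x\ge0$, starting from $\lambda_1=e_1+\Gamma e_n$ and $\gamma_1=0$.

The centres have $p_k^i=\lambda_k^1/(n-1)$ for $i<n$, and $p_k^n=\mu$. Thus $\lambda_k^1=(1-\zeta/(n-1))^{k-1}$, while $\lambda_k^n$ falls by $\zeta\mu$ as long as it is at least $\mu$. We have $\delta_*=0$, and the pair $\hat x=0$, $\hat s=e_n$ gives the stated value of $\Gamma$.

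The inequality $\delta_k\le\vartheta\delta_1$ therefore requires

$$k-1\ge\zeta^{-1}\max\{(n-2)\ln(1/\vartheta),\ \Gamma/(2\mu)\}.$$

This is at least one fifth of the right-hand side of (3.2). ⋄

## 4 Linear programs with a clock

### 4.1 Normalization and conventions

Fix a rule $\psi$ and a rational $\mu>0$. Since $\psi(0+)=0$ and $0<\psi(1)<1$, the mean value theorem gives a point $\bar p$ with $0<\psi'(\bar p)<1$. By continuity we may take $\bar p$ rational. Measuring $x$ in units of $\bar p$ and $s$ in units of $\mu/\bar p$, we may assume

$$\mu=1,\qquad 0<\psi'(1)<1. \tag{4.1}$$

Our instances have $\gamma_1=0$, so the dual update plays no role.

We write programs in inequality form, with a constraint matrix $D$ of full column rank. To obtain (P), let $x$ be the vector of slacks and choose $A$ with $\ker A=\operatorname{range}D$. The dual equations then say that $D^Ts$ equals the cost vector. At a centre, each multiplier $s^i$ is the reciprocal of the perturbed slack $p^i$.

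The symbols $O$, $\Omega$ and $\Theta$ hide constants depending only on $\psi$. The construction has one large integer parameter $R$. We write $O_*(X)$ for a quantity of norm at most $2^{P}X$, where $P$ is a polynomial in the length of the input to the reduction and *does not depend on $R$*.

We choose $R$ last, as a power of two whose exponent is a sufficiently large polynomial. Every term $O_*(1/R)$ below is then as small as required, while the data keep polynomial length.

### 4.2 Networks

A *network* is a list of functions of a real variable, called gates,

$$\eta^j(\tau)=\max\{0,E_j(\tau,\eta^1(\tau),\dots,\eta^{j-1}(\tau))\},\qquad j=1,\dots,G,$$

where each $E_j$ is affine with rational coefficients.

**Lemma 4.1** *Let $N$ be a power of two, and let a Boolean circuit compute bits $\beta_\iota(j)$ from $j\in\{0,\dots,N-1\}$. In polynomial time one can construct a network with gates $\beta_\iota(\tau)$ and $\pi(\tau)$ such that*

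*(a) $0\le\beta_\iota(\tau)\le1$ for all $\tau$, and $\beta_\iota(\tau)=\beta_\iota(j)$ on $[j,j+\frac12]$;*

*(b) $\pi(\tau)=\max\{0,\ 8\min_{0\le j<N}|\tau-j-\frac14|-1\}$.*

*In particular, $\pi=0$ on the intervals $[j+\frac18,j+\frac38]$, and $\pi\ge1$ outside the intervals $[j,j+\frac12]$.*

**Proof.** Put $\operatorname{clip}(t)=\max\{0,t\}-\max\{0,t-1\}$. Start with $t=\tau$. For $l=\log_2N-1,\dots,0$, compute $b_l=\operatorname{clip}(2(t-2^l)+1)$ and replace $t$ by $t-2^lb_l$. The $b_l$ lie in $[0,1]$, and on $[j,j+\frac12]$ they are the binary digits of $j$. Now evaluate the circuit, using $1-t$ for negation and $\max\{0,t+t'-1\}$ for conjunction. This proves (a).

For (b), let $Z$ be a finite set symmetric about $t_0$. The distance from $t$ to $Z$ equals the distance from $|t-t_0|$ to $\{|z-t_0|:z\in Z\}$. This operation halves an arithmetic progression of even length. The minimum in (b) is therefore computed by $\log_2N+1$ absolute values, and $|t|=2\max\{0,t\}-t$. □

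### 4.3 The linear programs

Take a network as in Lemma 4.1, possibly with further gates. Let $r\in\{2,6\}$, $\sigma\in\{-1,0,10\}$ and $h=(N+1)R^3$.

The variables are $u\in\mathbb R^r$, $v\in\mathbb R^G$ and a possibly empty vector $z$. We write $v[\pi]$ for the component of $v$ belonging to the gate $\pi$, and similarly for other named gates. Put $\tau(u)=(e^Tu/r-1)/R^3$. The constraints are

$$\begin{aligned}
&\text{walls:}&&u^i-h\ge0,&&i=1,\dots,r,\\
&\text{cap:}&&\sigma-\textstyle\sum_i(u^i-h)\ge0,\\
&\text{gates:}&&v^j\ge0,\quad v^j-E_j(\tau(u),v^1,\dots,v^{j-1})\ge0,&&j=1,\dots,G,\\
&\text{slabs:}&&a_l(v)\pm\omega_l(u,v,z)\ge0.
\end{aligned}$$

The polynomially many slabs are specified in Sections 5 and 6, together with a number $S=O_*(1)$. They will have two properties.

**S1.** Each $a_l$ is affine. Each $\omega_l$ is linear and is unchanged when a multiple of $e$ is added to $u$. All their linear coefficients have absolute value at most $R^2$. Every component of $z$ is one of the $\omega_l$.

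**S2.** If $u$ has spread at most $S$, $v=\eta(\tau(u))$ and $z=0$, then $a_l\ge2$ and $|\omega_l|\le a_l/2$.

Let $n$ be the total number of inequalities, and let $H$ be the sum of the absolute values of the linear coefficients of all the $E_j$. With $B=\lceil4H\rceil+2n$, the objective is

$$\text{minimize}\quad e^Tu+\sum_jC_jv^j,\qquad C_j=B^{G+1-j}R^2.$$

The walls are constraints $1,\dots,r$, and only they are perturbed. The perturbed walls read $u\ge\ell$, where $\ell^i=h-\lambda^i$ is the *position* of wall $i$. Until it is restored, a wall moves according to

$$\ell_{k+1}^i=\ell_k^i+\alpha_k\psi(p_k^i). \tag{4.2}$$

The *clock* of $\ell$ is $\bar\tau=\tau(\ell+e)=e^T\ell/(rR^3)$, and $\tau_k$ denotes the clock of $\ell_k$. We call $\ell\le he$ *regular* if its spread is at most $S$ and

$$\Lambda:=\sigma+\sum_{i\le r}\lambda^i\ge r+1.$$

The initial position $\ell_1$ will have clock zero and spread at most $S$.

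### 4.4 Estimates at the centre

**Lemma 4.2** *Let $\ell$ be regular with clock $\bar\tau$, and put $\bar a_l=a_l(\eta(\bar\tau))$. The centre exists and has the following properties.*

*(a) The wall slacks $p^i=u^i-\ell^i$ are at most $4n$.*

*(b) The weights $w_l=2/(a_l^2-\omega_l^2)$ satisfy $1/(2n^2)\le w_l\bar a_l^2\le32n^2$.*

*(c) $v=\eta(\bar\tau)+O_*(R^{-2})$.*

*(d) With $g=\sum_lw_l\omega_l\nabla_u\omega_l$, we have*

$$1/p^i=m+g^i\quad(i\le r),\qquad e^Tg=0,\qquad\sum_lw_l\omega_l\nabla_z\omega_l=0, \tag{4.3}$$

*where $m=1+f+O_*(1/R)$ and $0<f=1/(\Lambda-\sum_{i\le r}p^i)\le2n/(\Lambda-r)$.*

**Proof.** We compare the centre with a primal-dual pair that has a small gap.

The primal point is $u=\ell+e$, $v=\eta(\bar\tau)$, $z=0$. Its perturbed slacks $\tilde p$ equal $1$ on the walls and $\Lambda-r$ on the cap. They are at least $\bar a_l/2$ on slab $l$. Each gate has an active constraint.

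For the dual point $\tilde s$, give the cap multiplier zero, and give both sides of slab $l$ multiplier $1/\bar a_l$. The terms involving $\omega_l$ cancel, so the dual equations for $z$ hold.

For $j=G,\dots,1$, the dual equation for $v^j$ determines the sum $U_j$ of the two multipliers of gate $j$. Suppose that the later multipliers are nonnegative, with $U_l\le2C_l$ for $l>j$. Then

$$|U_j-C_j|\le2HC_j/B+nR^2\le C_j/2.$$

Hence $R^2\le U_j\le2C_j$ for all $j$, however each $U_j$ is split. We place all of $U_j$ on an active constraint of gate $j$. Since $\partial\tau/\partial u^i=1/(rR^3)$, the equations for $u$ then give wall multipliers $1+O_*(1/R)$.

Splitting each $U_j$ into two positive parts and giving the cap a positive multiplier would produce a strictly feasible dual point. Raising the gate variables slightly, in order, produces a strictly feasible perturbed primal point. So the centre exists.

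The gates and the cap contribute nothing to $\tilde p^T\tilde s$. Each slab contributes $2$, and each wall $1+O_*(1/R)$. Thus $\tilde p^T\tilde s\le n$, and Lemma 2.1 gives

$$\tilde p^i/p^i\le2n,\qquad\tilde s^ip^i\le2n\qquad(i=1,\dots,n).$$

This proves (a) and the bound on $f$, which is the multiplier of the cap. Both slacks of slab $l$ lie in $[\bar a_l/(4n),\,2n\bar a_l]$, which proves (b).

One constraint of each gate has slack at most $2n/R^2$, so

$$0<v^j-\max\{0,E_j(\tau(u),v^1,\dots,v^{j-1})\}\le2n/R^2.$$

By (a), $|\tau(u)-\bar\tau|\le4n/R^3$. Induction on $j$ gives (c).

It remains to read off the dual equations at the centre. The two multipliers of slab $l$ are at most $2n$, and

$$(a_l-\omega_l)^{-1}-(a_l+\omega_l)^{-1}=w_l\omega_l.$$

Backward induction in the equations for $v$ bounds all gate multipliers by $O_*(R^2)$. The gates therefore contribute the same term, of size $O_*(1/R)$, to the equation for every $u^i$. The equations for $u$ and $z$ now give (4.3), with $e^Tg=0$ by S1. □

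The perturbation $\delta_1$ is of the kind proposed in [6, (5.16)]. Indeed, take $u=(he+\ell_1)/2$, $z=0$ and slightly raised gates, together with a strictly feasible dual point. The wall slacks are then $-\lambda_1^i/2$, and all other slacks are positive.

From now on, a *run* is any execution of Algorithm P with $\varepsilon\le2^{-L}$. Two components of $\lambda_1$ exceed $R^2$, even after the scaling in Section 4.1 is undone, so $\varepsilon\le R^{-4}$. Lemmas 2.2 and 4.2 give the following.

**Corollary 4.3** *If $\ell_k$ is regular, the computed wall slacks satisfy $p_k^i=p^i+O_*(R^{-4})$. If $\ell_k$ has spread at most $S$ and $\tau_k<N$, then $\ell_k$ is regular, $m=1+O_*(1/R)$, and no wall is restored at iteration $k$.*

**Proof.** For the second statement, note that $\lambda_k^i\ge R^3-S$ for every wall. □

### 4.5 The end of a run

The dual is always strictly feasible. By S2, the three values of $\sigma$ give the three cases analysed in [6]:

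- For $\sigma=-1$ the program is infeasible, but deleting any one wall makes it feasible.
- For $\sigma=0$ it is feasible, and the walls and the cap are implicit equalities.
- For $\sigma=10$ it is strictly feasible.

We say that an instance *singles out* constraint $i_*$, with margin $c_0>0$, if every run has the relevant one of the following properties.

**(I)** *Infeasible case.* We have $\lambda_*^{i_*}\ge c_0$, and all other components of $\delta_*$ vanish.

**(E)** *Implicit equalities.* The index $i_*$ is the only $i$ with $x_k^i\le0$ for all $k$.

**(F)** *Strictly feasible case.* The run stops, and the returned point has $x^{i_*}\le x^i-c_0$ for every other initially perturbed constraint $i$.

The next lemma shows that a wall which has fallen behind is singled out, provided that the slabs no longer exert a significant force.

**Lemma 4.4** *Suppose that $g=O_*(R^{-4})$ at every regular $\ell$ with clock at least $N$. Suppose also that every run reaches, before any wall is restored, an iteration $k_0$ at which $\tau_{k_0}\ge N$, the spread of $\ell_{k_0}$ is at most $S-3$, and*

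$$\ell_{k_0}^{i_*}\le\ell_{k_0}^i-20\qquad(i\ne i_*).$$

*Then the instance singles out $i_*$, with a margin depending only on $\psi$.*

**Proof.** Consider a regular $\ell_k$ with $k\ge k_0$. By (4.3), $p^i\le1+O_*(1/R)$ for each wall, and hence $f\le2$. The computed wall slacks therefore lie in $[\frac14,2]$ and differ from one another by $O_*(R^{-4})$. Each wall that is not restored advances by $\Theta(\alpha_k)$, and any two such advances differ by $\alpha_kO_*(R^{-4})$. A wall is restored only if $\lambda_k^i<2$.

We show by induction that $\ell_k$ is regular, and that $i_*$ is not restored, as long as some other wall has a positive perturbation.

Wall $i_*$ can travel only $O_*(R^3)$, so the sum of the $\alpha_k$ over the preceding iterations since $k_0$ is $O_*(R^3)$. The lead of each unrestored wall over $i_*$ has therefore changed by $O_*(1/R)\le1$. Hence $\lambda_k^{i_*}\ge19$, which gives $\Lambda\ge r+1$.

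Before any wall is restored, the spread is at most $S-2$. When the first wall is restored, $\lambda^{i_*}<S$, and from then on the spread is at most $\lambda^{i_*}$. So $\ell_k$ is regular, and $i_*$ is not restored at iteration $k$. This completes the induction.

Since $\sum\alpha_k=\infty$, all the other walls are restored after finitely many iterations. If $\sigma\le0$, the cap then forces $x_k^{i_*}<\sigma$ for ever. This proves (E), and it proves (I) with $\lambda_*^{i_*}\ge1$.

If $\sigma=10$, then $\ell_k$ remains regular, and wall $i_*$ advances until the run stops, at iteration $k$ say. As $x_{k-1}^{i_*}\le0$,

$$\lambda_k^{i_*}\ge p_{k-1}^{i_*}-\psi(p_{k-1}^{i_*})\ge\min_{1/4\le p\le2}\big(p-\psi(p)\big)>0.$$

For the other walls, $x_k^i-x_k^{i_*}=\lambda_k^{i_*}+O_*(R^{-4})$. This proves (F). □

## 5 Two perturbed constraints

Deciding whether a Boolean circuit accepts more than half of its inputs is PP-complete [14].

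**Theorem 5.1** *Fix a rule $\psi$ and a rational $\mu>0$. For each of the cases (I), (E) and (F), a Boolean circuit can be transformed in polynomial time into an instance with $\gamma_1=0$ and two nonzero components in $\lambda_1$, with the following property. For runs with $\varepsilon\le2^{-L}$, the instance singles out constraint 1 if the circuit accepts more than half of its inputs, and constraint 2 otherwise. The margin depends only on $\psi$.*

**Proof.** We may assume that the circuit has at least one input bit. List $+1$ for each accepted input and $-1$ for each rejected input. Append one further $-1$, and pad with zeros to a length $N$ that is a power of two. The sum $\Sigma$ of this list is at least $1$ in the first case and at most $-1$ in the second.

Write entry $j$ as $\beta_+(j)-\beta_-(j)$ with bits $\beta_\pm(j)$. Apply Lemma 4.1, and add the gates $\eta_\pm=\max\{0,\beta_\pm-\pi\}$. The function $\varphi=\eta_+-\eta_-$ is Lipschitz with constant $8$ and vanishes for $\tau\ge N$. On $[j,j+1]$ it equals entry $j$ times a trapezoid of area $\frac38$. Hence $\int_0^N\varphi=\frac38\Sigma$.

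Let $\psi_0=\psi'(1)/\psi(1)$, and fix an integer $K\ge14/\psi_0$. Take $r=2$, $\ell_1=0$ and $S=2K\psi_0N+4$. There is no vector $z$, and there is one slab:

$$a=R^2,\qquad\omega=u^1-u^2+KR\,(v[\eta_+]-v[\eta_-]).$$

Properties S1 and S2 hold. At a regular $\ell$, Lemma 4.2(a) and (c) give $\omega=KR\varphi(\bar\tau)+O_*(1)$. Therefore

$$g^1=-g^2=\frac{2\omega}{R^4-\omega^2}=2K\varphi(\bar\tau)R^{-3}+O_*(R^{-4}).$$

In particular, $g=O_*(R^{-4})$ when $\bar\tau\ge N$.

While $\tau_k<N$ and the spread is at most $S$, Corollary 4.3, (4.2) and (4.3) give

$$\tau_{k+1}-\tau_k=\alpha_k\big(\psi(1)+O_*(1/R)\big)R^{-3},$$

$$(\ell_{k+1}^2-\ell_{k+1}^1)-(\ell_k^2-\ell_k^1)=\big(4K\psi_0\varphi(\tau_k)+O_*(1/R)\big)(\tau_{k+1}-\tau_k).$$

Summing produces a Riemann sum of mesh $O(R^{-3})$, so

$$\ell_k^2-\ell_k^1=4K\psi_0\int_0^{\tau_k}\varphi+O_*(1/R).$$

By induction the spread stays below $S-3$, and the clock reaches $N$. At that iteration, $\ell_k^2-\ell_k^1=\frac32K\psi_0\Sigma+O_*(1/R)$. This has the sign of $\Sigma$ and absolute value at least $20$. Lemma 4.4 completes the proof. □

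## 6 Six perturbed constraints

### 6.1 Encoding a formula by exchanges

Deciding the truth of a quantified Boolean formula is PSPACE-complete [17]. The following lemma is a form of the results in [3, 5], and we include its short proof.

**Lemma 6.1** *From a quantified Boolean formula one can construct, in polynomial time, a power of two $W$ and a circuit computing $l\mapsto i_l\in\{1,\dots,6\}$ for $0\le l\le W$, with $i_0=i_W=6$, such that the following holds. Exchange entries $i_{l-1}$ and $i_l$ of a vector, for $l=1,\dots,W$ in turn. Then entry 2 ends in position 1 if the formula is true, and in position 2 if it is false.*

**Proof.** Expand the quantifiers, and write each conjunction and disjunction as two levels of NAND gates. This gives a complete binary NAND tree of polynomial depth whose leaf values are computable in polynomial time.

Some 5-cycle in $S_5$ is a commutator of two 5-cycles [3]. By conjugation, for every 5-cycle $\varrho$ we can fix 5-cycles $\varrho_1,\varrho_2$ with $\varrho_1\varrho_2\varrho_1^{-1}\varrho_2^{-1}=\varrho^{-1}$.

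For each node and each $\varrho$ we define a word in $S_5$ whose product is $\varrho$ if the node is true, and the identity otherwise. A leaf needs one letter. For an inner node, concatenate the words of

$$(\text{left},\varrho_1),\quad(\text{right},\varrho_2),\quad(\text{left},\varrho_1^{-1}),\quad(\text{right},\varrho_2^{-1}),$$

and multiply the first letter on the left by $\varrho$. At the root, choose a 5-cycle taking $2$ to $1$. Any letter of the resulting word can be computed by following the base-four digits of its index.

Each letter is a product of at most four transpositions. The transposition $(i\ i')$ is realized by the index sequence $6,i,i',6$. Pad each letter to 16 steps by repeating the index 6. □

Let $J=I-ee^T/6$ and $\bar e_i=Je_i$. Let $M$ be $W$ times a sufficiently large constant power of two, and put $N=WM$. For $j=(l-1)M+t-1$, with $1\le l\le W$ and $1\le t\le M$, define

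$$\nu_j=\begin{cases}(1-t/M)\,\bar e_{i_{l-1}}-(t/M)\,\bar e_{i_l},&i_{l-1}\ne i_l,\\ \bar e_{i_l},&i_{l-1}=i_l.\end{cases} \tag{6.1}$$

Put also $\nu_{-1}=\bar e_6$ and $\hat\nu_j=\nu_j/\|\nu_j\|$. Then $e^T\nu_j=0$ and $\frac12\le\|\nu_j\|^2\le1$. Moreover, $\hat\nu_j$ is within $O(1/M)$ of $\hat\nu_{j-1}$ or of $-\hat\nu_{j-1}$.

### 6.2 Slabs that produce a prescribed normal

Let $\rho_\iota$ range over the vectors $\pm2^{-t}\bar e_i$, with $0\le t\le\log_2M$ and $1\le i\le6$. Binary expansion of (6.1) gives

$$\nu_j=\sum_\iota\beta_\iota(j)\rho_\iota,$$

with bits $\beta_\iota(j)$ computed by a circuit of polynomial size. Apply Lemma 4.1 to this circuit.

Take $r=6$, $S=100$ and

$$\ell_1=(10,-40,10,10,10,0)^T.$$

For each $\iota$ introduce a variable $z^\iota$ and two slabs,

$$|z^\iota|\le200+R^2v[\beta_\iota],\qquad|z^\iota-\rho_\iota^Tu|\le200+R^2(1-v[\beta_\iota]). \tag{6.2}$$

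Add one further slab,

$$\Big|\sum_\iota z^\iota\Big|\le200+R^2v[\pi]. \tag{6.3}$$

Properties S1 and S2 hold, because $|\rho_\iota^Tu|$ is at most the spread of $u$.

The narrower slab in (6.2) ties $z^\iota$ either to $0$ or to $\rho_\iota^Tu$. Slab (6.3) then acts on $\nu_j^Tu$, and it is wide whenever the bits are changing. The next lemma makes this precise.

**Lemma 6.2** *Let $\ell$ be regular with clock $\bar\tau$. If $\bar\tau\ge N$, then $g=O_*(R^{-4})$. If $\bar\tau\in[j,j+1)$ with $0\le j<N$, then*

$$g=\kappa(\hat\nu_j^Tu)\hat\nu_j+O_*(R^{-4}),\qquad0\le\kappa=O_*(1). \tag{6.4}$$

*If in addition $\bar\tau\in[j+\frac18,j+\frac38]$, then $1/\kappa=O_*(1)$.*

**Proof.** Let $w_{\iota0}$ and $w_{\iota1}$ be the weights of the two slabs (6.2), and let $w$ be the weight of (6.3). Put

$$F=w\sum_\iota z^\iota,\qquad\theta_\iota=\frac{w_{\iota1}}{w_{\iota0}+w_{\iota1}},\qquad\nu=\sum_\iota\theta_\iota\rho_\iota.$$

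The last equation of (4.3) gives $z^\iota=\theta_\iota\rho_\iota^Tu-F/(w_{\iota0}+w_{\iota1})$. Summing over $\iota$ yields

$$F=\kappa_0\nu^Tu,\qquad\frac1{\kappa_0}=\frac1w+\sum_\iota\frac1{w_{\iota0}+w_{\iota1}}.$$

Consequently,

$$g=\sum_\iota w_{\iota1}(\rho_\iota^Tu-z^\iota)\rho_\iota=\kappa_0(\nu^Tu)\nu+\sum_\iota\frac{w_{\iota0}w_{\iota1}}{w_{\iota0}+w_{\iota1}}(\rho_\iota^Tu)\rho_\iota. \tag{6.5}$$

We estimate the weights by Lemma 4.2(b), noting that $Ju=O_*(1)$ by Lemma 4.2(a). One of $\beta_\iota(\bar\tau)$ and $1-\beta_\iota(\bar\tau)$ is at least $\frac12$. Hence $\min\{w_{\iota0},w_{\iota1}\}=O_*(R^{-4})$, and the last sum in (6.5) is $O_*(R^{-4})$.

If $\bar\tau$ lies outside the intervals $[j,j+\frac12]$, $0\le j<N$, then $\pi(\bar\tau)\ge1$ and $\kappa_0\le w=O_*(R^{-4})$. Thus $g=O_*(R^{-4})$, and we may take $\kappa=0$.

If $\bar\tau\in[j,j+\frac12]$, the bits are exact. The slab of (6.2) selected by $\beta_\iota(j)$ has $\bar a_l=200$, and the other has $\bar a_l\ge R^2$. So $\theta_\iota=\beta_\iota(j)+O_*(R^{-4})$ and $\nu=\nu_j+O_*(R^{-4})$. Since $\kappa_0\le w=O_*(1)$, (6.4) holds with $\kappa=\kappa_0\|\nu_j\|^2$.

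If moreover $\pi(\bar\tau)=0$, every term of $1/\kappa_0$ is $O_*(1)$. □

### 6.3 One unit of clock time

Put $\xi_k=J\ell_k$. While the clock runs from $j$ to $j+1$, this vector is projected onto $\nu_j^\perp$, up to a second-order error.

**Lemma 6.3** *There is a constant $\bar d>0$, depending only on $\psi$, with the following property. Suppose that $0\le j<N$ and*

$$\tau_{k_0}\in[j,j+\tfrac18],\qquad\|\xi_{k_0}\|\le46,\qquad d:=|\hat\nu_j^T\xi_{k_0}|\le\bar d.$$

*Then, without restoring a wall, the run reaches an iteration $k_1$ with $\tau_{k_1}\in[j+1,j+\frac98]$ and*

$$\hat\nu_j^T\xi_{k_1}=O_*(1/R),\qquad\xi_{k_1}=(I-\hat\nu_j\hat\nu_j^T)\xi_{k_0}+O(d^2)+O_*(1/R).$$

**Proof.** Write $\hat\nu=\hat\nu_j$ and $d_k=\hat\nu^T\xi_k$. We first analyse one iteration at which

$$\tau_k\in[j,j+1),\qquad\|\xi_k\|\le50,\qquad|d_k|\le2\bar d. \tag{6.6}$$

Corollary 4.3 applies, so $m=1+O_*(1/R)$. By (4.3), $\sum_{i\le6}1/p^i=6m$, and hence $p^i\ge\frac17$ for each wall.

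Now use $u=\ell_k+p$, $mp^i=1-p^ig^i$, $e^T\hat\nu=0$ and (6.4). They give

$$\hat\nu^Tu=d_k-\kappa Q\,\hat\nu^Tu+O_*(R^{-4}),\qquad Q=\frac1m\sum_{i\le6}p^i(\hat\nu^i)^2\ge\frac18.$$

Therefore

$$g=\kappa'd_k\hat\nu+O_*(R^{-4}),\qquad\kappa'=\frac{\kappa}{1+\kappa Q}\le\frac1Q\le8.$$

By taking $\bar d$ small and $R$ large, we make $g$ as small as we wish. The $p^i$ and $Q$ are then as close to $1$ as we wish. Taylor's theorem and Corollary 4.3 give

$$\psi(p_k^i)=\psi(1/m)-\frac{\psi'(1/m)}{m^2}\kappa'd_k\hat\nu^i+O(\kappa'^2d_k^2)+O_*(R^{-4}).$$

Substitute this in (4.2) and apply $J$. Splitting the quadratic error along and across $\hat\nu$, we obtain

$$\xi_{k+1}=\xi_k-\alpha_k\chi_kd_k(\hat\nu+o_k)+\alpha_kO_*(R^{-4}), \tag{6.7}$$

where

$$\hat\nu^To_k=0,\qquad\|o_k\|=O(|d_k|),\qquad\chi_k=\psi'(1/m)m^{-2}\kappa'\big(1+O(|d_k|)\big).$$

By (4.1) and $\kappa'\le1/Q$, we have $0\le\chi_k\le1$ when $\bar d$ is small enough. If $\tau_k\in[j+\frac18,j+\frac38]$, then $1/\kappa'=1/\kappa+Q=O_*(1)$, so $1/\chi_k=O_*(1)$. Also,

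$$\tau_{k+1}-\tau_k=\Theta(\alpha_k)R^{-3}. \tag{6.8}$$

We now sum over consecutive iterations from $k_0$ that satisfy (6.6). By (6.8), $\sum\alpha_k=O(R^3)$, so the last terms in (6.7) add up to $O_*(1/R)$. From

$$|d_{k+1}|\le(1-\alpha_k\chi_k)|d_k|+\alpha_kO_*(R^{-4}) \tag{6.9}$$

we get

$$|d_{k+1}|\le d+O_*(1/R),\qquad\sum\alpha_k\chi_k|d_k|\le d+O_*(1/R).$$

By (6.7), the total displacement of $\xi_k$ across $\hat\nu$ is then $O(d^2)+O_*(1/R)$. For small $\bar d$, these bounds preserve the last two conditions of (6.6). By (6.8) and $\sum_k\alpha_k=\infty$, the clock reaches $j+1$ at some first iteration $k_1$, and it overshoots by $O(R^{-3})$.

Finally, the $\alpha_k$ with $\tau_k\in[j+\frac18,j+\frac38]$ sum to $\Omega(R^3)$. Hence

$$\prod_{k_0\le k<k_1}(1-\alpha_k\chi_k)\le\Big(\sum_{k_0\le k<k_1}\alpha_k\chi_k\Big)^{-1}=O_*(R^{-3}).$$

Together with (6.9), this gives $d_{k_1}=O_*(1/R)$. □

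### 6.4 The main theorem

**Theorem 6.4** *Fix a rule $\psi$ and a rational $\mu>0$. For each of the cases (I), (E) and (F), a quantified Boolean formula can be transformed in polynomial time into an instance with $\gamma_1=0$ and six nonzero components in $\lambda_1$, with the following property. For runs with $\varepsilon\le2^{-L}$, the instance singles out constraint 1 if the formula is true, and constraint 2 if it is false. The margin depends only on $\psi$.*

**Proof.** We use the instance of Section 6.2, and compare a run with an ideal sequence $X_0=\ell_1$, $X_{j+1}=T_jX_j$.

Consider the $M$ indices $j$ that belong to a step from $i=i_{l-1}$ to $i'=i_l$. If $i=i'$, let $T_j=I$. Otherwise the normals (6.1) turn from $\bar e_i$ to $-\bar e_{i'}$ in the plane spanned by these vectors. Let $T_j$ be the rotation of this plane that takes the preceding unit normal to $\hat\nu_j$, starting from $\bar e_i/\|\bar e_i\|$.

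Since $X_0\perp\bar e_6$, we have $X_j\perp\nu_{j-1}$ and $\|X_j\|=\|\ell_1\|<45$ for all $j$.

The product of the $M$ rotations of a step is the plane rotation taking $\bar e_i$ to $-\bar e_{i'}$. This rotation equals the reflection along $\bar e_i$ followed by the reflection along $e_i-e_{i'}$. The first reflection fixes $\bar e_i^\perp$, and the second exchanges entries $i$ and $i'$.

The ideal sequence therefore performs the exchanges of Lemma 6.1. So $X_N$ is a permutation of $\ell_1$, with the entry $-40$ in position 1 if the formula is true and in position 2 otherwise.

The angle of $T_j$ is $O(1/M)$. Projecting $X_j$ onto $\nu_j^\perp$ gives $X_{j+1}$ with its component in the plane of rotation multiplied by the cosine of this angle. Hence

$$(I-\hat\nu_j\hat\nu_j^T)X_j=X_{j+1}+O(M^{-2}). \tag{6.10}$$

Let $Y_j$ be the value of $\xi_k$ when the clock first reaches $j$, so that $Y_0=X_0$. Suppose inductively that $\|Y_j-X_j\|\le1$ and $\hat\nu_{j-1}^TY_j=O_*(1/R)$. Then

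$$|\hat\nu_j^TY_j|=O(1/M)+O_*(1/R),$$

so Lemma 6.3 applies. It gives $\hat\nu_j^TY_{j+1}=O_*(1/R)$ and, with (6.10),

$$\|Y_{j+1}-X_{j+1}\|\le\|Y_j-X_j\|+O(M^{-2})+O_*(1/R).$$

Over $N=WM$ units of time, these errors add up to $O(W/M)+O_*(1/R)$. This is at most $1$ if we first choose the constant $M/W$ and then $R$ large enough. The induction is complete.

When the clock reaches $N$, the spread is thus at most $52$, and the designated wall is at least $38$ behind every other. Lemmas 6.2 and 4.4 finish the proof. □

**Corollary 6.5** *Fix $\zeta\in(0,1)$ and a rational $\mu>0$. The following problems for Algorithm 2 of [6], with input $(A,b,c,\delta_1)$, are PSPACE-hard with six perturbed constraints and PP-hard with two:*

*i) deciding whether $\lambda_*^1>0$, for an infeasible problem;*

*ii) deciding whether $x_k^1$ ever becomes positive, for a feasible problem with implicit equalities;*

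*iii) approximating the returned point to within a fixed positive constant in the maximum norm, for a strictly feasible problem.*

**Proof.** Apply Theorems 5.1 and 6.4 with $\psi(p)=\zeta p$. In iii), an error of at most $c_0/3$ reveals the sign of $x^1-x^2$. □

## 7 Conclusions

With exact centres, the worst-case number of outer iterations that Algorithm 2 of [6] needs to approach its limit is of order $\zeta^{-1}(n\ln(1/\vartheta)+\Gamma/\mu)$. For fixed $\mu$, the second term can be exponential in the input length. Unless P = PSPACE, no polynomial-time procedure can skip these iterations and always reach the same diagnosis, or approximately the same point. This remains true after damping, and for every $C^2$ rule based on a constraint's own slack.

Two changes fall outside these results. One is to enlarge $\mu$ to match the data, so that Theorem 3.1 gives a polynomial bound. The other is to couple the updates. If $\delta_k$ is kept proportional to $\delta_1$, for example, the smallest feasible multiple is the solution of a single linear program.

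We do not know whether two perturbed constraints already give PSPACE-hardness.
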